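# A direct proof of differential privacy for support vector data description

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Park's theorem that support vector data description (SVDD) is $\epsilon$-differentially private when Laplace noise of scale $2C\kappa\sqrt F/(\epsilon n)$ is added to the sphere center. The original argument passes through a third dataset and imports a leave-one-out bound. We compare the two neighboring datasets directly. Along the direction in which the center moves, a threshold separates the shared points that gain weight from those that lose weight, and subtracting this threshold gives the sensitivity in one line. The proof also closes a gap, since we show that the imported bound is false for SVDD.

**Keywords:** Differential privacy, Support vector data description, Sensitivity, Output perturbation

# Chapter 1. Introduction

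## 1.1 Problem Description

SVDD [13] summarizes a dataset by a sphere in a feature space. The center of the sphere is a weighted average of the training features, so releasing it can expose individual records. Park [7] protects the center with Laplace noise and builds a multi-class classifier on the result. The main theorem of that thesis [7, Theorem 4.3] states that the noisy center is $\epsilon$-differentially private.

## 1.2 Research Motivation and Contribution

The difficulty is to bound how far the center moves when one record is replaced. All the weights may change, and they are coupled because they must sum to one. In [7], this step is delegated to a lemma of Zhang [14], which concerns problems without that constraint. Our argument instead makes use of the constraint. The contributions are the following.

- We prove the privacy theorem for the same algorithm and with the same constant. The only fact about optimization we need is that moving weight between two points cannot improve an optimal solution.
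- We show by a two-point example that the leave-one-out step of [7] fails. The same example shows that the noise scale in the theorem cannot be lowered in general.

## 1.3 Organization of the Paper

Chapter 2 discusses earlier work and Chapter 3 fixes definitions. Chapter 4 contains the whole proof. Chapter 5 compares it with the original argument, and Chapter 6 concludes.

# Chapter 2. Literature Review

## 2.1 Differentially private empirical risk minimization

Dwork et al. [3] introduced the calibration of Laplace noise to sensitivity. Chaudhuri et al. [2] bounded the sensitivity of regularized risk minimizers through strong convexity, in the manner of the stability analysis of Bousquet and Elisseeff [1]. These results do not apply to SVDD as they stand, because its squared radius is an additional variable with no strongly convex penalty. Mansouri [5] determined the sensitivity of the empirical conditional value-at-risk, whose dual weights obey the same constraints as those of SVDD. That bound concerns the value of an objective, whereas we need the location of an optimizer.

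## 2.2 Differentially private support vector methods

Rubinstein et al. [12] privatized kernel support vector machines by combining output perturbation with the random features of Rahimi and Recht [11]. Park [7] carried this design over to SVDD, and Park et al. [8] developed the method in a journal article, whose proof we have not examined. Park, Choi and Lee [9] later extended the leave-one-out approach to multi-class support vector machines. The closest work to ours is [7], to which the algorithm and the statements of Corollary 4.2 and Theorems 4.3 and 4.4 are due.

The ingredients of our proof are classical. Lemma 4.1 is the pairwise optimality condition behind sequential minimal optimization [4, 10]. Adding the optimality inequalities of two neighboring problems is standard in stability analysis [1]. Subtracting a threshold to fix the sign of each term in a sum is the device in the usual proof of the Neyman–Pearson lemma [6]. Our contribution is to combine them for the SVDD center, which to our knowledge has not been done before.

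# Chapter 3. Preliminaries

Two datasets of $n$ records are *neighboring* if one is obtained from the other by replacing a record. This is the relation used in [7, Corollary 4.2 and Theorem 4.3].

**Definition 3.1.** *(Differential privacy [3]) A randomized mechanism $\mathcal M$ is $\epsilon$-differentially private if*

$$\Pr[\mathcal M(D)\in\mathcal S]\le e^{\epsilon}\Pr[\mathcal M(D')\in\mathcal S]$$

*for all neighboring $D,D'$ and all measurable sets $\mathcal S$.*

We write $\mathrm{Lap}(\lambda)$ for the distribution with density $e^{-|s|/\lambda}/(2\lambda)$. A norm without a subscript is Euclidean.

# Chapter 4. Differentially private support vector data description

## 4.1 Support vector data description

Let $\phi:\mathbb R^d\to\mathbb R^F$ satisfy $\|\phi(\mathbf x)\|\le\kappa$ for all $\mathbf x$. For a dataset $D=(\mathbf x_1,\dots,\mathbf x_n)$, put $\mathbf z_i=\phi(\mathbf x_i)$. Class labels play no role here. In its dual form, SVDD solves

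$$\max_{\boldsymbol\beta}\ W(\boldsymbol\beta)=\sum_i\beta_i\|\mathbf z_i\|^2-\Big\|\sum_i\beta_i\mathbf z_i\Big\|^2
\quad\text{s.t.}\quad 0\le\beta_i\le\frac Cn,\quad\sum_i\beta_i=1. \tag{4.1}$$

We assume $C\ge1$, which is exactly the condition for feasibility. A maximizer $\boldsymbol\beta$ exists by compactness, and the *center* is $\boldsymbol a_D=\sum_i\beta_i\mathbf z_i$. The center is unique: if two maximizers have centers $\boldsymbol a$ and $\boldsymbol b$, the value at their midpoint is $\max W+\|\boldsymbol a-\boldsymbol b\|^2/4$.

## 4.2 Differentially private support vector data description

The algorithm of [7] uses the random Fourier features

$$\phi(\mathbf x)=\sqrt{2/F}\,\big(\cos\langle\boldsymbol\rho_k,\mathbf x\rangle,\ \sin\langle\boldsymbol\rho_k,\mathbf x\rangle\big)_{k=1}^{F/2}, \tag{4.2}$$

where $F$ is even and $\kappa=1$. The proofs in this chapter hold for any feature map that is bounded by $\kappa$ and chosen independently of the data.

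> **Algorithm 1** Private SVDD (Park [7])
>
> **Input:** a dataset $D$, a translation-invariant kernel, and parameters $C,F,\lambda$.
>
> 1. Sample the frequencies $\boldsymbol\rho=(\boldsymbol\rho_1,\dots,\boldsymbol\rho_{F/2})$ independently from the spectral distribution of the kernel.
> 2. Compute the center $\boldsymbol a_D$ from (4.1) with the features (4.2).
> 3. Sample $\boldsymbol\mu\in\mathbb R^F$ with independent $\mathrm{Lap}(\lambda)$ coordinates.
> 4. Release $\boldsymbol\rho$ and $\hat{\boldsymbol a}=\boldsymbol a_D+\boldsymbol\mu$.

We first record that optimal weights favor the points farthest from the center.

**Lemma 4.1.** *(Exchange) Let $\boldsymbol\beta$ solve (4.1), with center $\boldsymbol a$. If $\beta_i<C/n$ and $\beta_j>0$, then $\|\mathbf z_i-\boldsymbol a\|^2\le\|\mathbf z_j-\boldsymbol a\|^2$.*

**Proof.** Moving a small weight $s>0$ from $j$ to $i$ preserves feasibility and changes $W$ by

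$$s\big(\|\mathbf z_i-\boldsymbol a\|^2-\|\mathbf z_j-\boldsymbol a\|^2\big)-s^2\|\mathbf z_i-\mathbf z_j\|^2 .$$

This change is at most zero. Divide by $s$ and let $s\to0$. ∎

**Corollary 4.2.** *(Sensitivity) For neighboring datasets $D,D'$,*

$$\|\boldsymbol a_D-\boldsymbol a_{D'}\|\le\frac{2C\kappa}{n},\qquad\text{and hence}\qquad\|\boldsymbol a_D-\boldsymbol a_{D'}\|_1\le\frac{2C\kappa\sqrt F}{n}.$$

**Proof.** Index the records of $D$ by $1,\dots,n$ and those of $D'$ by $0,\dots,n-1$, so that $1,\dots,n-1$ are shared. Let $\boldsymbol\beta,\boldsymbol\beta'$ be optimal weights, extended by $\beta_0=\beta'_n=0$, and let $\boldsymbol a,\boldsymbol a'$ be their centers. We may assume $\boldsymbol a\ne\boldsymbol a'$. Put

$$t_i=\Big\langle\mathbf z_i,\frac{\boldsymbol a'-\boldsymbol a}{\|\boldsymbol a'-\boldsymbol a\|}\Big\rangle\in[-\kappa,\kappa].$$

Suppose that a shared point $i$ gains weight ($\beta_i<\beta_i'$) and a shared point $j$ loses weight ($\beta_j>\beta_j'$). Then $\beta_i,\beta'_j<C/n$ and $\beta_j,\beta'_i>0$, so Lemma 4.1 gives

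$$\|\mathbf z_i-\boldsymbol a\|^2\le\|\mathbf z_j-\boldsymbol a\|^2,\qquad\|\mathbf z_j-\boldsymbol a'\|^2\le\|\mathbf z_i-\boldsymbol a'\|^2 .$$

Adding and expanding leaves $\langle\mathbf z_i-\mathbf z_j,\boldsymbol a'-\boldsymbol a\rangle\le0$, that is, $t_i\le t_j$.

Let $\theta$ be the largest $t_i$ among the shared points that gain weight, or $-\kappa$ if there are none. Then $|\theta|\le\kappa$, and $(\beta_i'-\beta_i)(t_i-\theta)\le0$ for every shared point $i$. Since both weight vectors sum to one,

$$\begin{aligned}
\|\boldsymbol a'-\boldsymbol a\|=\sum_{i=0}^n(\beta_i'-\beta_i)(t_i-\theta)
&\le\beta_0'(t_0-\theta)+\beta_n(\theta-t_n)\\
&\le\frac Cn(\kappa-\theta)+\frac Cn(\theta+\kappa)=\frac{2C\kappa}{n}.
\end{aligned}$$

The $\ell_1$ bound follows by the Cauchy–Schwarz inequality. ∎

The main theorem now follows by the standard Laplace calculation [3].

**Theorem 4.3.** *(Privacy guarantee) For every $\epsilon>0$ and $\lambda\ge2C\kappa\sqrt F/(\epsilon n)$, Algorithm 1 is $\epsilon$-differentially private.*

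**Proof.** Fix neighboring $D,D'$ and condition on $\boldsymbol\rho$, whose law does not depend on the data. By Corollary 4.2, the ratio of the two conditional densities of $\hat{\boldsymbol a}$ at any point $\mathbf y$ is

$$\exp\Big(\frac{\|\mathbf y-\boldsymbol a_{D'}\|_1-\|\mathbf y-\boldsymbol a_D\|_1}{\lambda}\Big)\le\exp\Big(\frac{\|\boldsymbol a_D-\boldsymbol a_{D'}\|_1}{\lambda}\Big)\le e^\epsilon .$$

Integrating over any measurable set of outputs $(\boldsymbol\rho,\mathbf y)$ proves the claim. ∎

For completeness we include the accompanying utility bound [7, Theorem 4.4]. Its proof is essentially that of [7]. It concerns the support function $f_{\boldsymbol a}(\mathbf x)=\|\phi(\mathbf x)-\boldsymbol a\|^2$ after the released center is clipped at $\kappa$. Let $\tilde{\boldsymbol a}$ be the projection of $\hat{\boldsymbol a}$ onto either the Euclidean ball of radius $\kappa$ or the cube $[-\kappa,\kappa]^F$. As a function of the released output, it is also $\epsilon$-differentially private.

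**Theorem 4.4.** *(Error bound) Let $\nu>0$, $\tau\in(0,1)$ and $0<\lambda\le\nu/\big(8\kappa(F+\ln\frac1\tau)\big)$. With probability at least $1-\tau$, we have $\sup_{\mathbf x}|f_{\tilde{\boldsymbol a}}(\mathbf x)-f_{\boldsymbol a_D}(\mathbf x)|\le\nu$.*

**Proof.** The center $\boldsymbol a_D$ lies in both the ball and the cube. Projection onto the ball does not increase the Euclidean distance to it, and projection onto the cube does not increase the distance in any coordinate. Using Cauchy–Schwarz in the first case and the $\ell_1$–$\ell_\infty$ inequality in the second, we get

$$|f_{\tilde{\boldsymbol a}}(\mathbf x)-f_{\boldsymbol a_D}(\mathbf x)|=\big|\langle\boldsymbol a_D-\tilde{\boldsymbol a},\,2\phi(\mathbf x)-\boldsymbol a_D-\tilde{\boldsymbol a}\rangle\big|\le4\kappa\|\boldsymbol\mu\|_1$$

for all $\mathbf x$. Since $\mathbb E\,e^{\|\boldsymbol\mu\|_1/(2\lambda)}=2^F$, Markov's inequality gives

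$$\Pr[4\kappa\|\boldsymbol\mu\|_1>\nu]\le2^Fe^{-\nu/(8\kappa\lambda)}\le\tau. \qquad ∎$$

# Chapter 5. Comparison to the previous proof

Nothing in this chapter is needed for Theorem 4.3.

## 5.1 The leave-one-out step

Let $D^n$ be $D$ with its last record deleted. The proof in [7] takes from [14] the inequality

$$\|\boldsymbol a_D-\boldsymbol a_{D^n}\|\le\beta_n\|\mathbf z_n\|\le\frac{C\kappa}{n}, \tag{5.1}$$

applies it to both neighbors, and adds the results. As quoted in [7], Zhang's lemma concerns objectives of the form $\sum_iT(\beta_i)-\frac12\|\sum_i\beta_i\mathbf z_i\|^2$ with $T$ concave. The bounds on each $\beta_i$ can be absorbed into $T$, but the constraint $\sum_i\beta_i=1$ cannot. A Lagrange multiplier does not remove the obstacle, because it changes with the dataset. In fact, (5.1) is false for SVDD.

**Example 5.1.** Let $\kappa=1$ and $1\le C\le n/2$. Let $D$ consist of $n-1$ copies of $\mathbf x$ followed by one point $\mathbf x'$, with distinct unit features $\mathbf z$ and $\mathbf z'$. Then

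$$W(\boldsymbol\beta)=\beta_n(1-\beta_n)\|\mathbf z'-\mathbf z\|^2 .$$

This is increasing for $\beta_n\le\frac12$, and $\beta_n=C/n$ is feasible. Therefore

$$\boldsymbol a_D=\mathbf z+\frac Cn(\mathbf z'-\mathbf z). \tag{5.2}$$

After $\mathbf x'$ is deleted, the center is $\mathbf z$. This holds whether the cap becomes $C/(n-1)$ or stays at $C/n$, provided the problem remains feasible, as it does for $C\ge2$. So (5.1) fails whenever $\|\mathbf z'-\mathbf z\|>1$, that is, whenever the kernel value $\langle\mathbf z,\mathbf z'\rangle$ is below $\frac12$.

The case $\mathbf z'=-\mathbf z$ occurs for the features (4.2) with $F=2$. A single deletion then moves the center by $2C\kappa/n$. Adding two worst-case deletion bounds can therefore give nothing better than $4C\kappa/n$. Corollary 4.2 avoids this loss because the outgoing and incoming points are measured from the same threshold $\theta$, which cancels.

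## 5.2 Sharpness of the noise scale

**Proposition 5.2.** *Take the kernel $\exp(-\gamma\|\mathbf x-\mathbf x'\|^2)$ on $\mathbb R^d$ with $\gamma>0$, any even $F$, and $1\le C\le n/2$. If $0<\lambda<2C\sqrt F/(\epsilon n)$, then Algorithm 1 is not $\epsilon$-differentially private.*

**Proof.** Take $D$ as in Example 5.1 with $\mathbf x\ne\mathbf 0$ and $\mathbf x'=\sqrt2\,\mathbf x$, and let $D'$ consist of $n$ copies of $\mathbf x$. The numbers $s_k=\langle\boldsymbol\rho_k,\mathbf x\rangle$ are independent nondegenerate Gaussians, and the line $s\mapsto(s,\sqrt2s)$ is dense modulo $2\pi$. So with positive probability, all the pairs $(s_k,\sqrt2s_k)$ lie in any prescribed neighborhood of $(\pi/4,5\pi/4)$ modulo $2\pi$.

At those two angles, $\|\mathbf z'-\mathbf z\|_1=2\sqrt F$. By (5.2) and continuity, the set $E$ of frequencies $\boldsymbol\rho$ for which $\|\boldsymbol a_D-\boldsymbol a_{D'}\|_1>\epsilon\lambda$ has positive probability.

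Let $\mathcal S$ be the set of outputs $(\boldsymbol\rho,\mathbf y)$ with $\boldsymbol\rho\in E$ and $(\mathbf y-\boldsymbol a_D)_l\,(\boldsymbol a_D-\boldsymbol a_{D'})_l\ge0$ in every coordinate $l$. This set has positive probability under both datasets. On it, the density ratio equals $\exp(\|\boldsymbol a_D-\boldsymbol a_{D'}\|_1/\lambda)>e^\epsilon$, so $\mathcal S$ violates Definition 3.1. ∎

# Chapter 6. Conclusion

## 6.1 Conclusion

Park's privacy theorem follows from one exchange of weight and one choice of threshold. The argument needs no auxiliary dataset, Lagrange multipliers or outside stability theorem. It replaces the invalid leave-one-out step and shows that the noise scale stated in [7] is correct.

## 6.2 Future Work

Theorem 4.3 covers the output of Algorithm 1 and anything computed from that output alone. The later phases of the classifier in [7] read the training data again and need separate privacy accounting, which we have not undertaken. It would also be useful to extend the threshold argument to duals with several equality constraints, such as those of multi-class support vector machines with bias terms [9].
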